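# Learning versus Poisoning in Axiomatic Anomaly Detection on General Distance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Axioms for anomaly detection should tell a user which methods are available and how those methods can fail. We study three axioms of Wyke and Urner: Scale Invariance, Consistency and Permutation Invariance. We impose them on all distance functions without ties, including those that violate the triangle inequality. A method that satisfies them flags a fixed number $k$ of its $n$ points. For $n\ge7$ and $2\le k\le n/2-1$, we prove that its inliers minimize a power mean of their pairwise distances, with a unique exponent $p\in[-\infty,\infty]$.

This exponent decides what the method can do. Suppose that $k/n\to\alpha\in(0,1/2)$. The method learns the low-density region of bounded, compactly supported densities on $\mathbb R^D$ if and only if $p\to-D$. It still detects sufficiently remote points in the presence of one poisoned point if and only if $p>0$. Hence any such method that learns does so in only one dimension and is defeated by one poisoned point. We show that it is also NP-hard to compute. Without Permutation Invariance the conflict disappears: we give a scale invariant, consistent, quadratic-time method that learns in every dimension and tolerates any prescribed number $o(n)$ of poisoned points.

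# 1 Introduction

## 1.1 Background

A user of an anomaly detector typically expects three things. With enough data, it should find the points that lie in regions of low density. A few malicious records should not make it accept a point far from all clean data. Finally, it should run in reasonable time.

Wyke and Urner [20, 21] proposed comparing detectors through axioms. They proved that Scale Invariance (SI), Richness and Consistency (C) are incompatible, while any two can be combined with Permutation Invariance (PI) and with Exile (E), which requires an isolated remote point to be flagged. Their experiments indicated that a few inserted points can make Local Outlier Factor accept remote regions. They asked for property-based guidelines for choosing a method, and for a better understanding of data poisoning.

We show that these two questions are closely linked. Richness is the natural axiom to give up, since practitioners often fix the fraction of points to flag. The remaining axioms then leave essentially one parameter to choose, and no choice meets two of the three expectations above (unless P = NP).

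## 1.2 Organization

- Section 2 discusses earlier work and the ideas we borrow.
- Section 3 classifies the methods that satisfy (SI), (C) and (PI).
- Section 4 determines which of them learn and which resist poisoning. It also treats computation and the effect of dropping (PI).
- Section 5 concludes.

## 1.3 Theory

Consider a method that satisfies (SI), (C) and (PI) on all distance functions without ties. It flags a constant number $k$ of points. Theorem 1 shows that, for $n\ge7$ and $2\le k\le n/2-1$, it keeps a set of $n-k$ points whose pairwise distances have the smallest $p$-th power mean. The exponent $p=-\infty$ gives a nearest neighbour rule, and $p=\infty$ gives a minimum diameter rule. We do not assume that the method is continuous, uses scores or optimizes anything.

Like Kleinberg [10], we do not require the triangle inequality, whereas [20, 21] do. Our classification therefore assumes the axioms on non-metric inputs too, and we do not prove it for methods defined only on metrics. The failures that we derive from it all occur on metric inputs.

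## 1.4 Learning, poisoning and computation

Let the flagged fraction tend to $\alpha\in(0,1/2)$, and let $p_n$ be the exponent used on $n$ points. Theorem 9 shows that learning bounded, compactly supported densities in $\mathbb R^D$ is equivalent to $p_n\to-D$. Tolerating one poisoned point is equivalent to $p_n>0$. Both choices are NP-hard. The incompatibility of learning and tolerance holds even with unlimited computation.

Theorem 14 shows that (SI), (C), (E), learning in all dimensions, tolerance of $o(n)$ poisoned points and quadratic running time can hold together. Thus (PI), which looks like the most harmless of the axioms, has a substantial cost.

# 2 Related Work

## 2.1 Axiomatic analysis

The axioms of [20, 21] adapt those of Kleinberg [10] for clustering. Our Lemma 2 is a version of the argument behind their impossibility theorems. Zadeh and Ben-David [22] fixed the number of clusters, observed that min-sum clustering is then consistent, and characterized single linkage using further axioms. Carlsson and Mémoli [3] classified clustering schemes under functoriality conditions. Lee et al. [12] gave axioms of a different kind, which compare anomaly scores across datasets.

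## 2.2 Characterizations of means

Power means and lexicographic orders are familiar in social choice, where they are derived from an ordering that is assumed to be separable and suitably invariant [2, 6, 17]. Here we must construct the ordering and prove its separability. Lemma 3 follows the passage from monotonicity to independence in voting theory [16], and Lemma 5 resembles a construction of Roberts [17]. Lemma 6 establishes restricted cases of the double cancellation condition of conjoint measurement [14]. We also use Debreu's additive representation theorem [5].

## 2.3 Density level sets

Recovering a density level set is a standard statistical formulation of anomaly detection [18]. Nearest neighbour methods have well-developed statistical guarantees [8, 13]. The exponent $-D$ appears in the Hilbert kernel density estimate of Devroye and Krzyżak [7], whose idea underlies Lemma 11. Logarithmic rates for the related regression estimate appear in [15]. Our contribution is that the axioms force this exponent.

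## 2.4 Data poisoning

Our tolerance property is a distance-based form of resistance to masking [4]. Poisoning of a specific detector was analyzed by Kloft and Laskov [11]. The method in Section 4.5 combines two known devices: choosing a centre by its smallest ball containing most of the points [9], and scoring against a small reference sample [19].

# 3 Theory

## 3.1 Setup

### 3.1.1 Notation and basic definitions

We identify the data-points with $[n]$. A *distance function* $d$ assigns a positive length to every unordered pair of points. It is *generic* if these lengths are all different. Euclidean distances in a sample from a density are generic with probability one.

A *method* $f$ maps each generic $d$ to a set $f(d)\subseteq[n]$ of outliers. We write $I(d)=[n]\setminus f(d)$ for the inliers. Nothing is required of a method on inputs with ties.

The power mean of positive numbers $a_1,\dots,a_N$ is $M_p=(\frac1N\sum_i a_i^p)^{1/p}$. For $p=-\infty,0,\infty$ it is the minimum, the geometric mean and the maximum, respectively. It is nondecreasing in $p$. We let $\Pi(I,J)$ denote the set of pairs contained in $I$ but not in $J$. Inequalities between vectors hold in every coordinate, and $\mathbf 1$ is the all-ones vector.

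**Definition 1** ($p$-method). *Let $I\ne J$ be sets of the same size $m\ge2$. We call $J$* better *than $I$ for the exponent $p$ if*
$$M_p\big(d(e):e\in\Pi(J,I)\big)<M_p\big(d(e):e\in\Pi(I,J)\big).$$
*A* $p$-method *always returns the same number $m$ of inliers, and no $m$-set is ever better than $I(d)$.*

For finite $p$, being better means having a smaller *cost*. The cost of a set is the sum over its pairs of $d(e)^p/p$, or of $\log d(e)$ if $p=0$. For $p=\pm\infty$, the definition gives a lexicographic total order on $m$-sets.

### 3.1.2 Axioms for anomaly detection

In the following axioms, all distance functions are generic.

1. **Scale Invariance** (SI) - $f(cd)=f(d)$ for all $c>0$.
2. **Consistency** (C) - If $d'\le d$ on pairs inside $I(d)$ and $d'\ge d$ on all other pairs, then $f(d')=f(d)$. We call such a $d'$ a *consistent transformation* of $d$.
3. **Exile** (E) - A point whose distance to every other point exceeds the diameter of the other points is an outlier.
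4. **Permutation Invariance** (PI) - Relabelling the points relabels the output in the same way.

## 3.2 The methods that satisfy (SI), (C) and (PI)

**Theorem 1.** *Let $f$ satisfy (SI), (C) and (PI) on all generic distance functions on $n\ge7$ points. Then $k=|f(d)|$ does not depend on $d$. If $2\le k\le n/2-1$, then $f$ is a $p$-method for exactly one $p\in[-\infty,\infty]$. Conversely, for every such $k$ and $p$, some $p$-method with $k$ outliers satisfies (SI), (C), (E) and (PI).*

The converse is quick. Choose a best set for $p$, and break ties using the order for $\infty$. This rule satisfies (SI) and (PI). A consistent transformation can only favour the chosen set in each comparison, which gives (C). Exchanging an exiled inlier for an outlier shortens every affected pair, which gives (E).

The rest of this section proves the forward direction. We first show that exchanges of one point are governed by a function $F$. We then identify $F$, and finally pass to exchanges of many points.

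### 3.2.1 Comparing two points

**Lemma 2.** *The number of outliers is constant.*

*Proof.* Suppose $|I(d')|<|I(d)|$. By (PI) we may assume $I(d')\subsetneq I(d)$, and by (SI) that $\max d'<\min d$. Choose a generic $d''$ that is below $\min d'$ inside $I(d')$, between $\max d'$ and $\min d$ on the remaining pairs inside $I(d)$, and above $\max d$ elsewhere. It is a consistent transformation of both $d$ and $d'$, a contradiction. □

**Remark 1.** *The same proof applies if the axioms are also imposed on inputs with ties. When all distances are equal, (PI) allows only the outputs $\emptyset$ and $[n]$, so only the two constant methods would remain. This is why we exclude ties.*

From now on $m=n-k$ and $r=m-1$. Our assumptions give $k\ge2$, $m\ge k+2$ and $m\ge5$.

**Lemma 3.** *Let $I=I(d)$ and $J=I(d')$. If $d'\le d$ on $\Pi(I,J)$ and $d'\ge d$ on $\Pi(J,I)$, then $I=J$.*

*Proof.* Choose a generic $d''$ equal to $d$ on $\Pi(I,J)\cup\Pi(J,I)$, below both $d$ and $d'$ inside $I\cap J$, and above both elsewhere. It is a consistent transformation of both. □

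The *profile* of a point on an ordered set of other points is the vector of logarithms of its distances to them. For $u,v\in\mathbb R^r$, write $u\prec v$ if some generic $d$ has an inlier $x$ and an outlier $y$ whose profiles on $I(d)\setminus\{x\}$, in some common order, are $u$ and $v$. By (PI), the labels of these points can be chosen freely. Lemma 3 therefore gives
$$u\prec v,\quad u'\le u,\quad v'\ge v\quad\Longrightarrow\quad v'\not\prec u'.\tag{3.1}$$
In particular, $\prec$ is asymmetric. Taking $(u',v')=(v,u)$ gives a fact we call *dominance*: an outlier cannot be closer than an inlier $x$ to every inlier other than $x$.

**Lemma 4.** *(a) Every generic distance function on a set $U\subseteq[n]$ with $|U|\ge m$ has a generic extension $d$ with $I(d)\subseteq U$.*

*(b) The relation $\prec$ is a strict total order on any two or three vectors whose entries are all distinct.*

*Proof.* (a) Add the other points one at a time, giving each of them distances larger than all earlier distances. Suppose some added point is an inlier, and let $x$ be the last such point. Some $y\in U$ is then an outlier, and $y$ is closer than $x$ to every other inlier. This contradicts dominance.

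(b) Take a set $Z$ of $r$ points with very short mutual distances. Add two or three points with the given profiles on $Z$ and very long mutual distances. This uses at most $m+2\le n$ points, and we extend by (a).

An outlier in $Z$ would violate dominance against an added point that is an inlier. So the inliers are $Z$ and one added point, whose profile precedes the others. Together with asymmetry, this gives totality and excludes cycles of length three. □

Call $F:\mathbb R^r\to\mathbb R$ a *mean* if it is symmetric and nondecreasing, $F(0)=0$, and $F(u+t\mathbf1)=F(u)+t$. A mean is 1-Lipschitz in the maximum norm, and $u<v$ implies $F(u)<F(v)$.

**Lemma 5.** *There is a mean $F$ such that $u\prec v$ implies $F(u)\le F(v)$.*

*Proof.* Define
$$F(u)=\inf\{t:\ u'\prec z\text{ for some }u'>u\text{ and }z<t\mathbf 1\}.$$
This function is symmetric and nondecreasing, and (SI) gives $F(u+t\mathbf1)=F(u)+t$. Dominance and Lemma 4(b) give $F(0)=0$. Hence $F$ is finite and is a mean.

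Suppose $u\prec v$ and $F(v)<t<t'<F(u)$. There are $v'>v$ and $z<t\mathbf1$ with $v'\prec z$. Choose $z'$ with distinct entries in $(t,t')$, avoiding those of $u$ and $v$. By (3.1) and totality, $v\prec z'$, and so $u\prec z'$. Thus $F(u-\varepsilon\mathbf1)\le t'$ for all $\varepsilon>0$, a contradiction. □

### 3.2.2 Comparing three points

We say that $u,v,w\in\mathbb R^{r-1}$ and $a,b,g\in\mathbb R$ form a *cycle* if
$$F(v,g)>F(w,b),\qquad F(u,b)>F(v,a),\qquad F(w,a)>F(u,g).\tag{3.2}$$
It has *type 1* if $g\ge\max v$ and $b\ge\max w$. It has *type 2* if $u,v,w$ are constant vectors.

**Lemma 6.** *The mean of Lemma 5 has no cycle of type 1 or type 2.*

*Proof.* Suppose it has one. Since (3.2) is strict, we may perturb all entries to be distinct. For type 1 we arrange $g>\max v$ and $b>\max w$. For type 2 we arrange that all entries of one of $u,v,w$ exceed all entries of the other two.

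Take a set $Z$ of $m-2$ points, with mutual distances shorter than all others. Add points $x,y,z$ with profiles $u,v,w$ on $Z$, and put
$$\log d(x,y)=g,\qquad\log d(x,z)=b,\qquad\log d(y,z)=a.$$
Extend by Lemma 4(a). Exactly one of these $m+1$ points is an outlier. By Lemma 5, the three inequalities in (3.2) exclude $z$, $y$ and $x$, respectively. So the outlier is some $c\in Z$.

For type 1, $c$ is closer than $x$ to every other inlier, contradicting dominance.

For type 2, let $o\in\{x,y,z\}$ have the largest profile on $Z$, and compare $o$ and $c$ on the other inliers. The profile of $c$ has $r-2$ very small entries. Its other two entries are smaller than each of the $r-2\ge2$ entries of $o$ on $Z\setminus\{c\}$. After reordering, the profile of $c$ is therefore strictly below that of $o$. Since $F$ is symmetric, this contradicts Lemma 5. □

### 3.2.3 Identifying the mean

We use two classical results.

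- **Debreu's theorem** [5]. Let $r\ge3$, and let $F:\mathbb R^r\to\mathbb R$ be continuous and strictly increasing in each coordinate. Suppose the comparison of $F(y)$ and $F(y')$ never depends on the values of coordinates in which $y$ and $y'$ agree. Then $F$ orders vectors as $\sum_i\psi_i(y_i)$ does, for some continuous functions $\psi_i$. These are unique up to a common positive factor and additive constants.
- **A functional equation** [1]. If a continuous, strictly increasing $\psi:\mathbb R\to\mathbb R$ satisfies $\psi(y+t)=A(t)\psi(y)+B(t)$ for all $y,t$, then $\psi$ is an affine function of $y$ or of $e^{py}$ for some $p\ne0$.

**Lemma 7.** *A mean without cycles of type 1 or 2 has the form $F(y)=\log M_p(e^{y_1},\dots,e^{y_r})$ for some $p\in[-\infty,\infty]$.*

*Proof.* Put $\kappa=-\inf_uF(u,0)$ and $\mu=\sup_uF(u,0)$, both in $[0,\infty]$. Then
$$\max y-\kappa\le F(y)\le\min y+\mu.$$

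*Step 1: either $F=\max$, or $F(y)>\max y-\kappa$ for all $y$.*

Suppose equality holds for some $y$, so that $\kappa$ is finite. If $\kappa=0$, then $F=\max$. Assume $\kappa>0$. Translating $y$ and lowering all but its largest entry shows that $F(\beta\mathbf1,0)=-\kappa$ for some $\beta$. Take the largest such $\beta$, which exists by continuity and is negative. By monotonicity, $F(\beta\mathbf1,\zeta)=\zeta-\kappa$ for all $\zeta\ge0$.

Let $\gamma=\beta+\kappa/2$. We claim that, for $z\in\mathbb R^{r-2}$,
$$F(z,0,\beta)=-\kappa\quad\Longrightarrow\quad F(z,0,\gamma)=-\kappa.$$
Otherwise $F(z,0,\gamma)>\zeta-\kappa$ for some $\zeta>0$. For large $L$ we then have
$$\begin{aligned}F(\beta\mathbf1,\beta)&>F(-L\mathbf1,\gamma),\\ F(z,0,\gamma)&>F(\beta\mathbf1,\zeta),\\ F(-L\mathbf1,\zeta)&>F(z,0,\beta).\end{aligned}$$
The first inequality holds because its right side tends to $\gamma-\kappa<\beta$. The third holds because its left side is at least $\zeta-\kappa$. This is a cycle of type 1 with $u=(z,0)$, which proves the claim.

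Applying the claim to one coordinate at a time gives $F(\gamma\mathbf1,0)=-\kappa$. This contradicts the choice of $\beta$. We assume from now on that $F\ne\max$.

*Step 2: $F$ has no cycles at all.*

Consider the situation
$$F(v,a)<F(u,g)<F(w,a)\quad\text{and}\quad F(v,g)\ge F(w,g).\tag{3.3}$$
It yields a cycle: in (3.2), take $b=g$ and replace $(v,g)$ by $(v+\varepsilon\mathbf1,g+\varepsilon)$ for small $\varepsilon>0$.

Given $v$ and $w$, let $g$ be the largest of all their entries. Suppose $F(v,a)<F(w,a)$. By Step 1, $F(w,a)>g-\kappa=\inf_uF(u,g)$. By symmetry, $F(\cdot,g)$ also takes the value $F(g\mathbf1,a)\ge F(w,a)$. So some $u$ satisfies the first part of (3.3). The resulting cycle would have type 1, and hence $F(v,g)<F(w,g)$.

Since $g$ does not depend on $a$, no two values of $a$ can order $F(v,a)$ and $F(w,a)$ strictly in opposite ways. For fixed $v$, the two open sets
$$\{s:F(s\mathbf1,a)<F(v,a)\text{ for some }a\},\qquad\{s:F(s\mathbf1,a)>F(v,a)\text{ for some }a\}$$
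are therefore disjoint. The first omits $\max v$ and the second omits $\min v$, so by connectedness they do not cover $\mathbb R$. Thus some $s$ satisfies $F(s\mathbf1,a)=F(v,a)$ for all $a$. Replacing $u,v,w$ by such constant vectors turns any cycle into one of type 2.

*Step 3: either $F=\min$, or Debreu's theorem applies.*

The mean $y\mapsto-F(-y)$ has no cycles either, because reversing (3.2) amounts to exchanging $(v,g)$ with $(w,b)$. By Step 1 for this mean, either $F=\min$ or $F(y)<\min y+\mu$ for all $y$. Assume the latter. Then the range of $F(\cdot,g)$ is the open interval $(g-\kappa,g+\mu)$.

Fix $v$ and $w$. The set $\{a:F(v,a)<F(w,a)\}$ is open. Let $g$ be in its closure. For a member $a$ close to $g$, the value $F(v,a)$ lies in $(g-\kappa,g+\mu)$. Again some $u$ satisfies the first part of (3.3), so Step 2 gives $F(v,g)<F(w,g)$. The set is thus also closed, and is either empty or $\mathbb R$. By symmetry and iteration, comparisons do not depend on the values of common coordinates.

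Suppose $F(v,a)=F(v,a')$ for some $v$ and $a<a'$. Then this holds for every $v$, and hence for every translate of the pair $(a,a')$. By monotonicity, $F$ ignores its last coordinate. By symmetry it is constant, which is impossible. So $F$ is strictly increasing in each coordinate.

*Step 4: conclusion.*

Apply Debreu's theorem. By symmetry and uniqueness, the $\psi_i$ can be taken equal to one function $\psi$. Then $F(y)=\psi^{-1}(\frac1r\sum_i\psi(y_i))$. Each translate $\psi(\cdot+t)$ represents the same order, so uniqueness gives the functional equation above. Its solutions give the power means with finite exponent. □

### 3.2.4 Exchanging many points

Fix the exponent $p$ from Lemma 7. By Lemma 5, exchanging one point never gives a better set than $I(d)$.

**Lemma 8.** *No $m$-set is better than $I(d)$.*

*Proof.* Suppose $J$ is better than $I=I(d)$. Choose $d$ and $J$ so that $j=|I\setminus J|$ is as small as possible. Then $j\ge2$. Call two $m$-sets *close* if they differ by an exchange of fewer than $j$ points. By minimality, on any generic input, a set that has a better close set cannot be the inlier set.

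Put $Z=I\cap J$, $X=I\setminus J$, $Y=J\setminus I$ and $U=I\cup J$. Note that $|Z|\ge m-k\ge2$. An $m$-set $W\subseteq U$ is close to $I$ or to $J$ unless $W\supseteq X\cup Y$. Call the pairs between $X$ and $Y$ *cross pairs*, and those in $\Pi(I,J)\cup\Pi(J,I)$ *private pairs*.

We will change the distances on $U$, leaving private pairs unchanged, so that every $m$-set $W\subseteq U$ other than $J$ has a better close set. The extension from Lemma 4(a) then has inlier set $J$, contradicting Lemma 3.

*Case $p\ge0$.* For $x\in X$ and $y\in Y$, consider
$$K_1=(I\setminus\{x\})\cup\{y\},\qquad K_2=(J\setminus\{y\})\cup\{x\}.$$
Both are close to $I$ and to $J$. We first choose $K\in\{K_1,K_2\}$ and the lengths of its cross pairs so that $J$ is better than $K$ and $K$ is better than $I$.

For finite $p$, take any $x,y$ and give all cross pairs a common length $\theta$. If $p>0$, then
$$\lim_{\theta\to0}\big(\operatorname{cost}K_1+\operatorname{cost}K_2\big)\le\operatorname{cost}I+\operatorname{cost}J<2\operatorname{cost}I.$$
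If $p=0$, the limit is $-\infty$. So one of the two sets, $K$, costs less than $I$ for small $\theta$. Its cost tends to infinity with $\theta$. Choose $\theta$ so that its cost is strictly between those of $J$ and $I$, and perturb the cross lengths to remove ties.

For $p=\infty$, the longest private pair $e$ lies in $I$. Choose $x\in e\cap X$ and $K=K_1$. Make the cross pairs of $K$ shorter than $e$ and longer than all other private pairs. This gives the required order.

Now call the cross pairs not inside $K$ *blocked*. Make them so long that any comparison in Definition 1 with blocked pairs on only one side is lost by that side. The only $m$-subsets of $U$ without blocked pairs are $I$, $J$ and $K$. Every other $W$ is worse than both $I$ and $J$, which suffices unless $W\supseteq X\cup Y$. In that case, exchange an endpoint of a blocked pair for a point of $Z\setminus W$. This gives a better close set.

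*Case $p<0$.* Call an $m$-set $W$ *mixed* if $Z\subseteq W\subseteq U$ and $W\ne I,J$. A mixed set contains a cross pair and is close to both $I$ and $J$. In particular, no mixed set is better than $I$ under $d$. We change the cross pairs so that some mixed set is better than $I$, while $J$ is better than every mixed set.

For finite $p$, multiply all cross lengths by $\theta\in(0,1]$. The smallest cost of a mixed set is continuous in $\theta$. It is at least the cost of $I$ at $\theta=1$, and tends to $-\infty$ as $\theta\to0$. Choose $\theta$, avoiding ties among distances, so that it lies strictly between the costs of $J$ and $I$.

For $p=-\infty$, the shortest private pair $e$ lies in $J$. No mixed set contains $e$, since it would be better than $I$. It therefore suffices to make all cross pairs longer than $e$ and shorter than all other private pairs.

None of these comparisons involves pairs inside $Z$. Make those pairs so short that any comparison containing them on only one side is won by that side. Since $|Z|\ge2$, every $W\not\supseteq Z$ is worse than both $I$ and $J$. Again this suffices unless $W\supseteq X\cup Y$.

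In that case $W$ omits exactly $j$ points of $Z$, and $|Z|=m-j\ge m/2>2$. Exchange $j-1$ points of $X$ for omitted points of $Z$. The new set gains a pair inside $Z$ and loses none, so it is better than $W$ and close to it. □

*Proof of Theorem 1.* Only uniqueness remains. Power means of a nonconstant vector are strictly increasing in the exponent. Two different exponents therefore order some profiles $u,v$ with distinct entries in opposite ways: take $v$ nearly constant. By Lemma 4(b), either $u\prec v$ or $v\prec u$, which excludes one of the two exponents. □

# 4 Learning, Poisoning and Computation

## 4.1 Setup

We now consider a sequence $f=(f_n)$ of methods, one for each number of points. Fix $\alpha\in(0,1/2)$.

**Definition 2** (Learning). *A density $\rho$ on $\mathbb R^D$ is* admissible *if it is bounded, has compact support, and has a level $\lambda$ with $\Pr(\rho(X)<\lambda)=\alpha$ and $\Pr(\rho(X)=\lambda)=0$, where $X\sim\rho$. In an independent sample $X_1,\dots,X_n$, the* true outliers *are the points with $\rho(X_i)<\lambda$. An* error *is a point that $f_n$, given the Euclidean distances, labels wrongly. We say that $f$* learns in dimension $D$ *if, for every admissible $\rho$, the fraction of errors tends to zero in probability.*

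**Definition 3** (Tolerance of poisoning). *The method $f_n$* tolerates $t$ poisoned points with factor $\Gamma$ *if, for every generic metric $d$, every $G\subseteq[n]$ with $|G|\ge n-t-1$, and every $x\notin G$,*
$$\min_{g\in G}d(x,g)>\Gamma\cdot\operatorname{diam}(G)\quad\Longrightarrow\quad x\in f_n(d).$$
*If no factor is specified, any finite factor is allowed, even one depending on $n$.*

Here $G$ is the clean data, $x$ is a remote point, and the remaining points are arbitrary. The case $t=0$, $\Gamma=1$ is Exile on metrics.

**Theorem 9.** *Let each $f_n$ satisfy (SI), (C) and (PI) on all generic distance functions and flag $k_n$ points, where $k_n/n\to\alpha$. For $n$ large enough that Theorem 1 applies, let $p_n$ be its exponent.*

1. *$f$ learns in dimension $D$ if and only if $p_n\to-D$. In that case, for every admissible density and every $\varepsilon>0$, it still makes at least $n^{1-\varepsilon}$ errors with probability tending to one.*
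2. *$f_n$ tolerates one poisoned point if and only if $p_n>0$. In that case it tolerates $k_n-1$ poisoned points.*
3. *If $p_n=-\infty$, then $f_n$ can be computed in $O(n^2\log n)$ operations. If $p_n\ge-2^{n^c}$ for some positive integer $c$ and all large $n$, then computing $f$ on generic rational metrics is NP-hard.*

Learning itself implies $k_n/n\to\alpha$. We therefore obtain an impossibility theorem with no separate assumption on the number of outliers.

**Corollary 10.** *Suppose $f$ satisfies (SI), (C) and (PI) on all generic distance functions and learns in some dimension. Then it learns in no other dimension, it is NP-hard to compute, and for every large $n$ it fails to tolerate one poisoned point.*

The next three subsections prove the three parts of Theorem 9.

## 4.2 Learning

We write $o_P(n)$ for a quantity whose ratio to $n$ tends to zero in probability.

**Lemma 11.** *If $p_n\to-D$, then $f$ learns in dimension $D$.*

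*Proof.* Put $s=-p_n$. For large $n$, the inlier set $I$ maximizes $\sum_{\{i,j\}\subseteq I}|X_i-X_j|^{-s}$ over $m$-sets. We treat very short pairs separately and show that the other pairs estimate the density.

Let $R$ be the diameter of the support. Define $A_n$, $h_n$ and the kernel $H_n$ by
$$A_n=\int_1^{Rn^{1/D}}t^{D-s-1}\,dt,\qquad nh_n^D=A_n^{-1/2},\qquad H_n(z)=\frac{|z|^{-s}\,\mathbb 1[h_n<|z|\le R]}{\Lambda_n},$$
where $\Lambda_n$ makes $\int H_n=1$.

By Fatou's lemma, $A_n\to\infty$, hence $h_n\to0$, and $\Lambda_n\to\infty$. The mass of $H_n$ outside any fixed ball about the origin thus tends to zero. Consequently $H_n*g\to g$ in $L^1$ for every integrable $g$. In polar coordinates, $\Lambda_n\ge c_Dh_n^{D-s}A_n$ for large $n$, with $c_D>0$. Hence
$$\frac{\sup H_n}{n}\le\frac1{c_D\,nh_n^DA_n}\to0.$$

For a fixed measurable $V\subseteq\mathbb R^D$, put
$$\hat\rho_i^V=\frac1{n-1}\sum_{j\ne i}H_n(X_i-X_j)\,\mathbb 1[X_j\in V].$$
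Given $X_i$, this has mean $(H_n*(\rho\mathbb 1_V))(X_i)$ and variance at most $\|\rho\|_\infty\sup H_n/(n-1)$. Since $\rho$ is bounded,
$$\sum_i\big|\hat\rho_i^V-\rho(X_i)\mathbb 1_V(X_i)\big|=o_P(n).\tag{4.1}$$

Let $T=\{i:\rho(X_i)>\lambda\}$, so that $|T|=m+o_P(n)$. Define $Q(W)=\frac1{n-1}\sum_{i,j\in W,\,i\ne j}H_n(X_i-X_j)$. Applying (4.1) with $V=\mathbb R^D$ and with $V=\{\rho>\lambda\}$ gives
$$Q(I)\le\sum_{i\in I}\rho(X_i)+o_P(n),\qquad Q(T)=\sum_{i\in T}\rho(X_i)+o_P(n).$$

The expected number of points with a neighbour within $h_n$ is $O(n^2h_n^D)=o(n)$. With probability tending to one, we can therefore choose an $m$-set $J$ containing all of them, with $|T\setminus J|=o_P(n)$. Every pair of length at most $h_n$ lies in $J$, so the optimality of $I$ gives $Q(I)\ge Q(J)$. By (4.1),
$$Q(J)\ge Q(T)-2\sum_{i\in T\setminus J}\hat\rho_i^{\mathbb R^D}=Q(T)-o_P(n).$$

Combining these bounds, we get
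$$\sum_{i\in I\triangle T}|\rho(X_i)-\lambda|=\sum_{i\in T}(\rho(X_i)-\lambda)-\sum_{i\in I}(\rho(X_i)-\lambda)=o_P(n).$$
Thus $|I\triangle T|\le n\Pr(|\rho(X)-\lambda|\le\varepsilon)+o_P(n)$ for each $\varepsilon>0$. Letting $\varepsilon\to0$ finishes the proof. □

If the exponent is too large, the method rejects small dense clusters that lie far away.

**Lemma 12.** *If $0<s<D$ and $p_n\ge-s$ for infinitely many $n$, then $f$ does not learn in dimension $D$.*

*Proof.* Take balls $B_0,B_1,B_2$ centred at positions $0,1,3$ on a line, with radii $0.1$, $0.1$ and $\varepsilon<0.1$. Spread mass $\alpha$ uniformly on $B_1$ and mass $1-\alpha$ uniformly on $B_0\cup B_2$. For small $\varepsilon$ this density is admissible, and the true outliers are the points in $B_1$.

Given $X_i\in B_2$, the quantity
$$T_i=\frac1n\sum_{j\ne i,\ X_j\in B_2}|X_i-X_j|^{-s}$$
has expectation at most $c\varepsilon^{D-s}$, with $c$ independent of $n$ and $\varepsilon$. By Markov's inequality, with probability at least $1/2-o(1)$, at least $n\Pr(X\in B_2)/4$ points in $B_2$ have $T_i\le4c\varepsilon^{D-s}$.

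Suppose $f$ learns. Then, with probability at least $1/2-o(1)$, one such point $x$ is an inlier, some $y\in B_1$ is an outlier, and only $o(n)$ inliers lie in $B_1$. The average of $|x-X_j|^{-s}$ over the other inliers is at most
$$2.8^{-s}+O(\varepsilon^{D-s})+o(1)<2.2^{-s},$$
provided $\varepsilon$ was chosen small enough. When $p_n\ge-s$, the $p_n$-mean of the distances from $x$ to the other inliers thus exceeds $2.2$. All distances from $y$ are at most $2.2$. Exchanging $x$ for $y$ gives a better set, a contradiction. □

If the exponent is too small, the method accepts outliers that happen to lie close to each other.

**Lemma 13.** *Let $\rho$ be admissible, $\eta>0$, $s>2D/3$ and $s\ne D$. Put $h=n^{-1/\min(s,D)}$. There is $c>0$ such that, for large $n$, every $p$-method with $p\le-s$ makes at least $cn^2h^D$ errors with probability at least $1-\eta$.*

*Proof.* Let $S_i=\sum_{j\ne i}|X_i-X_j|^{-s}$. If $s<D$, then $\mathbb ES_i=O(n)=O(h^{-s})$. If $s>D$, then $X_i$ has a neighbour within $\varepsilon h$ with probability $O(\varepsilon^D)$, and the more distant points contribute $O(\varepsilon^{D-s}h^{-s})$ in expectation. In both cases some constant $A$ satisfies $\Pr(S_i>Ah^{-s})\le\eta/8$. So, with probability at least $1-\eta/2-o(1)$, at least $n/4$ true inliers have $S_i\le Ah^{-s}$.

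Fix $\delta>0$ with $\delta^{-s}>2A$. Cover the support by $O(h^{-D})$ disjoint cubes of diameter $\delta h$, and let $N$ count the cubes containing at least two true outliers. Let $q_l$ be the probability that a sample point is a true outlier in cube $l$. Then $\sum_lq_l=\alpha$ and $nq_l=O(1)$. By Cauchy–Schwarz,
$$\mathbb EN\ge\sum_l\binom n2q_l^2(1-q_l)^{n-2}\ge c'n^2h^D$$
for some $c'>0$. Changing one sample point changes $N$ by at most one, so $\operatorname{Var}N\le n$ by the Efron–Stein inequality. Since $s>2D/3$, we have $n^2h^D/\sqrt n\to\infty$. Hence $N\ge c'n^2h^D/2$ with probability tending to one.

Take $c=\min(c'/2,1/8)$, and note that $n^2h^D\le n$. Suppose both events hold and there are fewer than $cn^2h^D$ errors. Then the method flags two points $y,y'$ in the same cube, and keeps two points $x,x'$ with $S_x,S_{x'}\le Ah^{-s}$. Exchange $x,x'$ for $y,y'$.

The reciprocal lengths of the added pairs have $\ell_{|p|}$-norm at least $1/(\delta h)$. For the removed pairs, this norm is at most the $\ell_s$-norm, which is at most $(2A)^{1/s}/h<1/(\delta h)$. The new set is therefore better, a contradiction. □

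*Proof of Theorem 9(1).* Lemma 11 gives sufficiency. If $p_n\not\to-D$, then either Lemma 12 applies, or $p_n\le-s$ infinitely often for some $s>D$. In the second case Lemma 13 gives at least $cn$ errors along a subsequence, so $f$ does not learn. If $p_n\to-D$, Lemma 13 applies for every $s\in(2D/3,D)$ and every $\eta>0$. Choosing $s$ with $2-D/s>1-\varepsilon$ gives the last assertion. □

## 4.3 Data poisoning

*Proof of Theorem 9(2).* Let $p=p_n\le0$. Take $n-1$ points on the real line with generic distances, one of which, $x$, is as remote as we like. Add a point $z$ at distance $\varepsilon$ from $x$, avoiding ties.

As $\varepsilon\to0$, the $p$-mean of any list containing $d(x,z)$ tends to zero. All other distances stay bounded away from zero. Thus every $m$-set containing both $x$ and $z$ is eventually better than every $m$-set that does not. So $x$ is an inlier, and no factor works.

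Now let $p>0$ and $\Gamma=n^{2/p}$, with $\Gamma=1$ for $p=\infty$. Let $|G|\ge n-k_n=m$, and suppose an inlier $x$ is more than $\Gamma\operatorname{diam}(G)$ from $G$. Since $m>k_n$, the inlier set $I$ meets $G$. For an $m$-set $J\subseteq G$, the set $\Pi(I,J)$ has fewer than $n^2$ pairs, one of them longer than $\Gamma\operatorname{diam}(G)$. Its $p$-mean exceeds $\operatorname{diam}(G)$. Hence $J$ is better than $I$, a contradiction. □

## 4.4 Computation

*Proof of Theorem 9(3).* For $p=-\infty$, scan the pairs from shortest to longest. Add both endpoints to the inlier set whenever its size stays at most $m$. This produces the lexicographically best set.

For hardness, take a Clique instance with $\nu$ vertices and target size $q$, where $2\le q\le\nu$. Choose $n=O(\nu)$ large enough that $k_n,m\ge\nu$. One call to $f_n$ reveals $m$. Add $m-q$ vertices adjacent to each other and to all original vertices, and then add isolated vertices to reach $n$. The new graph has an $m$-clique exactly when the original has a $q$-clique.

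Put $S=2^{n^c}$ and $\eta=1/(3n^2S)$. Give adjacent pairs distinct rational lengths in $[1,1+\eta]$, and other pairs distinct rational lengths in $[3/2,2]$. This is a generic metric, and it can be written with polynomially many bits.

The $p_n$-mean of the distances in an $m$-clique is at most $1+\eta$. With $N=\binom m2$, every other $m$-set has
$$M_{p_n}\ge M_{-S}\ge\Big(1-\frac1{3N}\Big)^{-1/S}\ge1+\frac1{3NS}>1+\eta.$$
So the inliers form a clique whenever an $m$-clique exists. □

## 4.5 Scale Invariance (SI) and Consistency (C) without (PI)

**Theorem 14.** *Let $t_n=o(n)$. There is a deterministic method that, for all large $n$, flags $k=\lfloor\alpha n\rfloor$ points in $O(n^2)$ operations, satisfies (SI), (C) and (E), and tolerates $t_n$ poisoned points with factor $2$. It learns in every dimension, even if an adversary sees the sample and replaces $t_n$ of its points.*

*Proof.* Write $t=t_n$ and $\tau=(t+1)/n$. Put $\ell=\lceil\tau^{2/3}n\rceil$ and $b=\lceil\tau^{1/3}n\rceil$. Then $t+1=o(\ell)$, $\ell=o(b)$ and $b=o(n)$. Let $A$ be the first $t+2$ indices, $B$ the next $b$, and $Q$ the rest. The method $\mathsf{anchor}$ proceeds as follows, breaking any ties by index.

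1. The *radius* of a point of $A$ is its $(b-t-1)$-th smallest distance to $B$. Let $c\in A$ have the smallest radius, and let $B'$ be its $b-t-1$ nearest points in $B$.
2. The *score* of a point of $Q$ is its $\ell$-th smallest distance to $B'$.
3. Flag $A\setminus\{c\}$, $B\setminus B'$, and the $k-2t-2$ points of $Q$ with the largest scores.

Linear-time selection gives the running time, and (SI) is immediate.

*Consistency.* Under a consistent transformation, distances from $c$ to $B'$ cannot increase, and those from $c$ to $B\setminus B'$ cannot decrease. Distances from the other points of $A$ cannot decrease. So $c$ and $B'$ are chosen again. Scores of inliers in $Q$ cannot increase, and scores of outliers cannot decrease. The output is unchanged.

*Tolerance and Exile.* Let $G$ and $x$ be as in Definition 3 with $\Gamma=2$, and put $\Delta=\operatorname{diam}(G)$. The set $G$ contains a point of $A$ and at least $b-t-1$ points of $B$. So the radius of $c$ is at most $\Delta$. Since $B'$ meets $G$, the point $c$ is within $\Delta$ of $G$, and all of $B'$ is within $2\Delta$ of $G$. Hence $x$ is flagged if it lies in $A\cup B$.

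If $x\in Q$, its score exceeds $\Delta$, since fewer than $\ell$ points of $B'$ lie outside $G$. Every point of $Q\cap G$ has score at most $\Delta$. So $x$ has one of the $t+1\le k-2t-2$ largest scores, and is flagged.

For (E), let $G$ consist of all points other than $x$. The same radius bound gives $c\ne x$, so $c\in G$ and $B'$ is within $\Delta$ of $G$. The rest of the argument is unchanged.

*Learning.* Let $X_q$ be an unreplaced point of $Q$, and let $R_j$ be its $j$-th smallest distance to the original points of $B$. Whatever the adversary does, its score lies between $R_{\ell-t}$ and $R_{\ell+2t+1}$.

Almost surely, $X_q$ is a Lebesgue point of $\rho$ with $\rho(X_q)>0$. Condition on it and fix $\theta>0$. The ball about $X_q$ of volume $\theta\ell/(b\rho(X_q))$ contains a binomial number of original points of $B$, with mean $(\theta+o(1))\ell\to\infty$. Let $v_D$ be the volume of the unit ball. Taking $\theta$ on either side of $1$ shows that $\ell/(bv_DR_j^D)\to\rho(X_q)$ in probability for both $j=\ell-t$ and $j=\ell+2t+1$.

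Put $\hat\rho_q=\ell/(bv_D\operatorname{score}(q)^D)$ and fix $\varepsilon>0$. All but $o_P(n)$ points of $Q$ satisfy $|\hat\rho_q-\rho(X_q)|\le\varepsilon$. The set $\{q\in Q:\hat\rho_q<\lambda\}$ therefore differs from the true outliers in at most
$$n\Pr(|\rho(X)-\lambda|\le\varepsilon)+o_P(n)$$
points. The flagged part of $Q$ contains this set or is contained in it, and has size $\alpha n+o(n)$. So the number of errors is at most twice the displayed bound. Let $\varepsilon\to0$. □

**Remark 2.** *Shuffling the indices before running $\mathsf{anchor}$ makes the distribution of its output permutation invariant. The other guarantees hold for each fixed shuffle. Corollary 10 thus depends on requiring (PI) of a deterministic output.*

**Remark 3.** *The condition $t_n=o(n)$ is necessary for learning together with tolerance at a constant factor. A method that learns must accept most of a remote dense cluster of mass $\varepsilon/2$. A method that tolerates $\varepsilon n$ poisoned points must flag all of it.*

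Table 4.1 collects the results of this section.

| Method | (PI) | Learns | Tolerates one poisoned point | Computation |
|---|---|---|---|---|
| $p_n=-\infty$ | ✔ | ✗ | ✗ | $O(n^2\log n)$ |
| $p_n\to-D$ | ✔ | in dimension $D$ only | ✗ | NP-hard |
| $p_n>0$ | ✔ | ✗ | ✔ | NP-hard |
| $\mathsf{anchor}$, $t_n\ge1$ | ✗ | in every dimension | ✔ | $O(n^2)$ |

Table 4.1: Methods satisfying (SI), (C) and (E), for large $n$ and $k_n/n\to\alpha\in(0,1/2)$.

# 5 Conclusion

On general distance functions without ties, and within the range of Theorem 1, (SI), (C) and (PI) determine a detector up to the number of outliers, one exponent and a tie-breaking rule. Learning requires the exponent to approach minus the dimension, while tolerating poisoning requires it to be positive. A user who wants both must give up an axiom, and it is enough to require Permutation Invariance only in distribution.

The main question left open is whether Theorem 1 and Corollary 10 remain true when the axioms are imposed only on metrics. Our proof varies individual distances freely, so that setting needs a further argument.

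# Bibliography

[1] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[2] C. Blackorby and D. Donaldson. "Ratio-Scale and Translation-Scale Full Interpersonal Comparability without Domain Restrictions: Admissible Social-Evaluation Functions". In: *International Economic Review* 23 (1982).

[3] G. Carlsson and F. Mémoli. "Classifying Clustering Schemes". In: *Foundations of Computational Mathematics* 13 (2013).

[4] L. Davies and U. Gather. "The Identification of Multiple Outliers". In: *Journal of the American Statistical Association* 88 (1993).

[5] G. Debreu. "Topological Methods in Cardinal Utility Theory". In: *Mathematical Methods in the Social Sciences*. Stanford University Press, 1960.

[6] R. Deschamps and L. Gevers. "Leximin and Utilitarian Rules: A Joint Characterization". In: *Journal of Economic Theory* 17 (1978).

[7] L. Devroye and A. Krzyżak. "On the Hilbert Kernel Density Estimate". In: *Statistics & Probability Letters* 44 (1999).

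[8] X. Gu, L. Akoglu, and A. Rinaldo. "Statistical Analysis of Nearest Neighbor Methods for Anomaly Detection". In: *NeurIPS*. 2019.

[9] D. Hsu and S. Sabato. "Loss Minimization and Parameter Estimation with Heavy Tails". In: *Journal of Machine Learning Research* 17 (2016).

[10] J. Kleinberg. "An Impossibility Theorem for Clustering". In: *NIPS*. 2002.

[11] M. Kloft and P. Laskov. "Security Analysis of Online Centroid Anomaly Detection". In: *Journal of Machine Learning Research* 13 (2012).

[12] M.-C. Lee et al. "Gen2Out: Detecting and Ranking Generalized Anomalies". In: *IEEE Big Data*. 2021.

[13] D. O. Loftsgaarden and C. P. Quesenberry. "A Nonparametric Estimate of a Multivariate Density Function". In: *Annals of Mathematical Statistics* 36 (1965).

[14] R. D. Luce and J. W. Tukey. "Simultaneous Conjoint Measurement: A New Type of Fundamental Measurement". In: *Journal of Mathematical Psychology* 1 (1964).

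[15] P. P. Mitra and C. Sire. *Parameter-free Statistically Consistent Interpolation: Dimension-independent Convergence Rates for Hilbert Kernel Regression*. arXiv:2106.03354, 2021.

[16] E. Muller and M. A. Satterthwaite. "The Equivalence of Strong Positive Association and Strategy-Proofness". In: *Journal of Economic Theory* 14 (1977).

[17] K. W. S. Roberts. "Interpersonal Comparability and Social Choice Theory". In: *Review of Economic Studies* 47 (1980).

[18] L. Ruff et al. "A Unifying Review of Deep and Shallow Anomaly Detection". In: *Proceedings of the IEEE* 109 (2021).

[19] M. Sugiyama and K. Borgwardt. "Rapid Distance-Based Outlier Detection via Sampling". In: *NIPS*. 2013.

[20] C. Wyke. *An Axiomatic Perspective on Anomaly Detection*. Master's thesis, York University, 2024.

[21] C. Wyke and R. Urner. "An Axiomatic Perspective on Anomaly Detection". In: *ECAI*. 2024.

[22] R. B. Zadeh and S. Ben-David. "A Uniqueness Theorem for Clustering". In: *UAI*. 2009.
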